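# Loops and Cliques Determine the Cost of MNAR Data in Latent Variable Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models for data that are missing not at random (MNAR) let each missingness indicator depend on the latent variable and on features that may themselves be missing. Such models are not identifiable in general. We determine how much can still be learned, for every graph of dependence of the indicators on the features. We assume that the features are independent given the latent variable, that decoder outputs are bounded, that the noise is sub-Gaussian, and that all observation probabilities are within a constant factor of a level $\rho$. The prior and the mechanism are otherwise unrestricted.

Let $\kappa_r$ be the largest number of features covered by the self-masking features together with $r$ cliques of mutually masking features. With $n$ records, $D$ features and a decoder of rank $r$, the minimax mean squared error for the decoder outputs has order $\min\{1,\kappa_r/D+r/(\rho D)+r/(\rho n)\}$, up to logarithms in the last term. An estimator that ignores the mechanism attains this rate. For binary features and fixed $r$ and $\rho$, the data distribution is identified as $D\to\infty$, in per-feature Wasserstein distance, if and only if $\kappa_1=o(D)$. The same criterion holds for Hölder decoders of fixed latent dimension. No auxiliary variables or complete cases are used.

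## 1 Introduction

An imputation is useful only if the observed data determine it. When data are missing completely at random (MCAR) or at random (MAR), likelihood methods may ignore the missingness mechanism [2]. In recommender systems, surveys and education, however, whether a value is recorded often depends on hidden traits and on other unrecorded values. The data are then MNAR.

Ma and Zhang [1] proposed to handle these situations with one model. A latent variable $Z$ generates the features $X_1,\dots,X_D$, and each indicator $R_d$ may depend on $Z$ and on $X$. They sought identifiability and unbiased imputation across missingness graphs, without complete cases. They named the need for auxiliary variables as the main limitation of their method, GINA.

Exact identifiability fails in this generality (Section 2.2). But their applications have about a thousand features, and many features carry much information about a simple latent variable. We therefore ask how large the unavoidable error is for a given graph, and when it vanishes as $D$ grows.

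Under the assumptions listed in the abstract, two structures decide the answer. A *loop* is a feature that affects its own indicator. A *clique* is a set of features, each of which affects the indicators of all the others. We make three contributions.

- **A rate for every graph** (Theorem 1). For decoders of rank $r$, we find the minimax risk up to logarithms and, for fixed $\rho$, the worst-case size of the identified set up to constants. The graph enters both only through $\kappa_r$. Ignoring the mechanism attains the rate for every graph.
- **A necessary and sufficient condition** (Theorem 2, Corollary 1). For fixed $\rho$, binary features, and decoders of fixed rank or of fixed smoothness and latent dimension, identification as $D\to\infty$ holds exactly when the loops and the largest clique contain $o(D)$ features. For smooth decoders, even cliques of polylogarithmic size can make the rate deteriorate with the latent dimension.
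- **A convex algorithm** (Section 4). Nuclear norm penalization attains these rates when tuned with a bound on the clique size. With Gaussian noise it also covers the complete graph with all its loops, provided the missingness network is Lipschitz and has a narrow input layer.

## 2 Backgrounds

### 2.1 Problem setting

**Basic notation.** We write $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. There are $n$ independent records $(Z_i,X_i,R_i)$, and $\ell=\log(3nD)$. From each record we see $R$ and the features with $R_d=1$. Two models are *observationally equivalent* if they give these data the same law.

**Data setting D1.** The latent variable $Z$ has any law, in any dimension. Given $Z$, the features are independent. The indicators are $R_d=\mathbf 1\{U_d\le\pi_d\}$, where the $U_d$ are independent uniform variables on $[0,1]$, independent of $(Z,X)$. Let $\Gamma$ be a directed graph on $\{1,\dots,D\}$, with loops allowed. The mechanism *follows* $\Gamma$ if each $\pi_d$ is a measurable function of
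$$Z,\qquad \{X_j: j\to d\text{ in }\Gamma\},\qquad U_1,\dots,U_{d-1}.$$

Every indicator may thus depend on $Z$. Dropping the $U$ arguments and taking $\Gamma$ complete gives the structure of setting D1 in [1]. The $U$ arguments also allow earlier indicators to cause later ones. In that case $j\to d$ means that $X_j$ may be an ancestor of $R_d$. Our lower bounds do not use the $U$ arguments.

**Assumption A1 (decoder).** Fix $\psi(t)=t^2/2$ or $\psi(t)=\log\cosh t$, and a constant $b\ge1$. Then
$$\mathbb E[X_d\mid Z]=\psi'(f_d(Z)),\qquad |f_d|\le b .$$
The noise $\epsilon_d=X_d-\psi'(f_d(Z))$ satisfies $\mathbb E[e^{\epsilon_d^2/4}\mid Z]\le e$.

This includes Gaussian decoders of variance at most one, and Bernoulli decoders with features coded as $\pm1$. By Jensen's inequality, $\mathbb E[\epsilon_d^2\mid Z]\le4$.

**Assumption A2 (overlap).** For a constant $\alpha\in(0,1)$ and a level $\rho\in(0,1]$, we have $\alpha\rho\le\pi_d\le\rho$ for all $d$.

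The level $\rho$ may be small, and a complete case has probability at most $\rho^D$. Throughout we put
$$\bar\rho=\rho(1+\alpha)/2,\qquad \eta=(1-\alpha)/4,$$
so that $\bar\rho(1\pm\eta)\in[\alpha\rho,\rho]$. Constants $c,C>0$ depend only on $\alpha$ and $b$, and on the smoothness $s$ and dimension $H$ where these appear.

**Definition 2.1 (Loops and cliques).** Let $L$ be the set of vertices of $\Gamma$ that have a loop. A clique is a vertex set in which any two distinct vertices are joined in both directions. Let $\omega(\Gamma)$ be the largest size of a clique, and let
$$\kappa_r(\Gamma)=\max\{|L\cup K_1\cup\dots\cup K_r| : K_1,\dots,K_r\text{ cliques}\}.$$

**Goals.** The first goal is to identify the model. Since $Z$ can be reparameterized, we consider the laws of $f(Z)$ and of $X$. The second goal is to estimate the decoder outputs $F_{id}=f_d(Z_i)$, with
$$\operatorname{risk}(\hat F)=\frac1{nD}\,\mathbb E\|\hat F-F\|_F^2 .$$
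Since $\psi'$ is 1-Lipschitz, the risk bounds the mean squared distance between the imputations $\psi'(\hat F_{id})$ and the oracle imputations $\mathbb E[X_{id}\mid Z_i]$.

### 2.2 Challenges in MNAR imputation

Proposition 1 of [1] states that identifiability on subsets of features, together with positivity, gives identifiability under MNAR. This statement is not correct. The models $X\sim\mathcal N(1,1)$ with $\operatorname{logit}\pi=X-3/2$, and $X\sim\mathcal N(2,1)$ with $\operatorname{logit}\pi=3/2-X$, meet its assumptions and are observationally equivalent [3, Example 3]. The proof in [1] marginalizes over all masks, including those that hide the features in question.

One might hope that removing self-masking repairs the statement. Lemma 2 shows that it does not. Nor can the usual independence arguments of matrix completion be applied. When $\Gamma$ has cycles, the observed noise terms $R_d\epsilon_d$ need not be independent or martingale differences given $Z$.

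### 2.3 Estimators that ignore the mechanism

Define the masked loss
$$\mathcal L(M)=\sum_{i,d}R_{id}\{\psi(M_{id})-X_{id}M_{id}\},\qquad M\in\mathcal Q=[-b,b]^{n\times D}.$$
It is the squared or logistic loss on the observed entries. We use
$$\hat F_r\in\operatorname*{arg\,min}_{M\in\mathcal Q,\ \operatorname{rank}M\le r}\mathcal L(M),\qquad 
\hat F^{(k)}\in\operatorname*{arg\,min}_{M\in\mathcal Q}\ \mathcal L(M)+48b\rho\sqrt{nD\nu_k}\,\|M\|_*,$$
where
$$\nu_k=\frac kD+\frac1{\rho D}+\frac{\ell^2}{\rho n}.$$
The first estimator uses no information about the mechanism. The second solves a convex program, and its tuning parameter $k\ge0$ plays the role of a clique size.

## 3 Establishing identifiability and optimal rates under MNAR

### 3.1 Why cliques matter

The first lemma limits how far the indicators can align the observed noise.

**Lemma 1 (Clique inequality).** *Let $X_1,\dots,X_D$ be independent. Let $Y_d$ be a square-integrable function of $X_d$ and $\{X_j:j\to d\}$, with $\mathbb E[Y_d\mid X_{-d}]=0$. Then*
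$$\mathbb E\Big(\sum_dY_d\Big)^2\le\omega(\Gamma)\sum_d\mathbb EY_d^2 .$$
*The left side is also at most $\sum_{d,j}\mathbb E\operatorname{Var}(Y_d\mid X_{-j})$.*

The bound involves neither the degrees of $\Gamma$ nor any regularity of the functions. It is attained for every graph: take uniform signs, let $Y_d=\prod_{j\in K}X_j$ on a largest clique $K$, and let $Y_d=0$ elsewhere. The same example lets a clique imitate a latent factor.

**Lemma 2 (A clique forges a factor).** *Let $K$ be a clique or a subset of $L$, and let $W$ be a uniform latent sign. The following models for $\pm1$ features indexed by $K$ follow $\Gamma$ and are observationally equivalent.*

- *$P_0$: the features are independent uniform signs, independent of $W$. For a clique, $\pi_d=\bar\rho\,(1+\eta W\prod_{j\in K\setminus\{d\}}X_j)$. For loops, $\pi_d=\bar\rho\,(1+\eta WX_d)$.*
- *$P_1$: given $W$, the features are independent with mean $\eta W$, and $\pi_d=\bar\rho$.*

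Both proofs are in Appendix A.

### 3.2 Decoders of bounded rank

Let $\mathcal P_r(\Gamma)$ be the class of models that satisfy D1, A1 and A2, follow $\Gamma$, and have $f(Z)$ in some linear subspace of dimension at most $r$. It includes decoder networks of any depth that have outputs bounded by $b$ and an affine output layer on $r-1$ hidden units.

**Theorem 1 (Every missingness graph).** *Let $\Gamma$ be any graph and let $1\le r\le\min(n,D)$.*

*(i) Imputation. With the infimum taken over all estimators, which may know $\Gamma$,*
$$\inf_{\hat F}\sup_{\mathcal P_r(\Gamma)}\operatorname{risk}(\hat F)\ \ge\ c\min\Big\{1,\ \frac{\kappa_r}D+\frac r{\rho D}+\frac r{\rho n}\Big\},$$
$$\sup_{\mathcal P_r(\Gamma)}\operatorname{risk}(\hat F_r)\ \le\ C\min\Big\{1,\ \frac{\kappa_r}D+\frac r{\rho D}+\frac{r\ell^2}{\rho n}\Big\}.$$
*The upper bound also holds for $\hat F^{(k)}$ with $k=\kappa_r/r$.*

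*(ii) Identification. Let $W_2$ be the Euclidean Wasserstein distance between the laws of $f(Z)$ under two models. Over observationally equivalent pairs in $\mathcal P_r(\Gamma)$,*
$$c\,\kappa_r\ \le\ \sup W_2^2\ \le\ C(\kappa_r+r/\rho).$$

*(iii) Specific decoders. The lower bounds in (i) and (ii) hold within the models with $\pm1$ features. If $\psi(t)=t^2/2$ and the noise is known to be standard Gaussian, the minimax risk is still at least $c\,\kappa_r/(D\log 2D)$, for every $n$.*

The proof is in Appendix C. Single vertices are cliques, so $\kappa_r\ge r$, and the two sides of (ii) match for fixed $\rho$.

**Remark (practical implications).** The terms involving $\rho$ are the usual cost of MCAR data. The additional cost of MNAR is $\kappa_r/D$. In the worst case over the class, no model of the mechanism reduces this cost by more than a constant factor. For Gaussian decoders the gain is at most logarithmic.

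Many dense graphs cost almost nothing. Acyclic graphs and tournaments have $\omega=1$. If the features form two groups and every indicator reads the whole opposite group, then $\omega=2$. If each arrow between distinct features is present independently with probability $0.99$, then $\omega=O(\log D)$ with high probability. In each case $\kappa_r\le r\omega$, and the guarantee holds for all mechanisms on the graph that satisfy A2.

### 3.3 Relaxing the rank assumption

Define $\mathcal S_{s,H}(\Gamma)$ like $\mathcal P_r(\Gamma)$, with the rank condition replaced by the following one. The decoder depends on $Z$ only through a component $T\in[0,1]^H$, and each $f_d$ lies in the unit Hölder ball of order $s>0$. That is, its partial derivatives of order at most $\lceil s\rceil-1$ are bounded by one, and those of top order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant one. The mechanism may still depend on all of $Z$.

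**Theorem 2 (Smooth decoders).**

*(i) If $\omega(\Gamma)\le k$, then every model in $\mathcal S_{s,H}(\Gamma)$ satisfies*
$$\operatorname{risk}(\hat F^{(k)})\le C\big(\nu_k^{\,2s/(2s+H)}+|L|/D\big).$$

*(ii) Let $D\ge2$ and $4\log_2^2D\le k\le D$. There are a loopless graph $\Gamma$ with $\omega(\Gamma)\le k$ and a model in $\mathcal S_{s,H}(\Gamma)$ with $\pm1$ features such that, for every $n$, every estimator has*
$$\operatorname{risk}(\hat F)\ge\frac c{\log^3D}\Big(\frac kD\Big)^{2s/(2s+H)}.$$
*This holds even if the estimator knows the prior, the decoder and the mechanism.*

The proof is in Appendix D. If $k$ is in the range of (ii), $k\ge1/\rho$ and $n\ge D$, the two bounds agree up to powers of $\log D$. They then give the minimax rate over loopless graphs with clique number at most $k$.

The exponent is the one obtained by spectral methods in graphon estimation [4]. With independent noise, that exponent can be improved [5]. Here it cannot. A graph with small cliques can add a false latent code to a record in such a way that the true and false codes are exchangeable.

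For laws $p,p'$ of the complete data, let $\bar W(p,p')$ be the infimum of $\mathbb E\,D^{-1}\sum_d|X_d-X_d'|$ over couplings.

**Corollary 1 (Necessary and sufficient condition).** *Fix $\rho$, and fix either $r$ or $(s,H)$. For a sequence of graphs $\Gamma_D$, consider the models with $\pm1$ features in $\mathcal P_r(\Gamma_D)$ or in $\mathcal S_{s,H}(\Gamma_D)$, respectively. As $D\to\infty$, the following are equivalent.*

*(a) $|L|+\omega(\Gamma_D)=o(D)$.*

*(b) The supremum of $\bar W(p,p')$ over observationally equivalent pairs tends to zero.*

*(c) For some sample sizes $n_D$, some estimator has worst-case risk tending to zero.*

*(d) With $n=D$ and $k=\omega(\Gamma_D)$, the estimator $\hat F^{(k)}$ has worst-case risk tending to zero.*

The proof is in Appendix E. In this limit, either the mechanism can be ignored or the class is not identifiable.

## 4 A practical imputation algorithm for MNAR

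The algorithm computes $\hat F^{(k)}$ and imputes $\psi'(\hat F^{(k)}_{id})$. Its analysis uses one property of the mechanism, a version of the approximate factor condition of [6].

**Definition 4.1 (Diffuse mechanism).** A mechanism is *$(k,\beta)$-diffuse* if $\pi\circ\epsilon=g+h$ for functions $g,h$ of $(Z,X,U)$ with
$$\mathbb E[gg^\top]\preceq4k\rho^2I,\qquad \mathbb E|h|^2\le4\beta\rho^2D .$$

**Proposition 1 (Risk bound).** *Assume D1, A1 and A2, and let the mechanism be $(k,\beta)$-diffuse. For an integer $r\ge1$, put*
$$\tau_r=\frac1{nD}\,\mathbb E\min\{\|G-F\|_F^2:G\in\mathcal Q,\ \operatorname{rank}G\le r\}.$$
*Then $\operatorname{risk}(\hat F^{(k)})\le C(r\nu_k+\beta+\tau_r)$. If $\operatorname{rank}F\le r$ almost surely, then also $\operatorname{risk}(\hat F_r)\le C(r\nu_k+\beta)$.*

**Proposition 2 (Sufficient conditions).** *Assume D1, A1 and A2.*

*(i) A mechanism that follows $\Gamma$ is $(\omega(\Gamma-A),|A|/D)$-diffuse for every vertex set $A\supseteq L$. It is $(\kappa_r/r,\kappa_r/D)$-diffuse for every $r$.*

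*(ii) Suppose that the noise is Gaussian given $Z$, with variances at most one. Suppose that $\pi_d=\rho\,\Phi_d(VX,Z)$, where $V$ is a matrix of rank at most $w$ and each map $x\mapsto\Phi_d(Vx,z)$ is $\Lambda$-Lipschitz. Then the mechanism is $(1+\Lambda^2,\,w\Lambda^2/D)$-diffuse.*

Both proofs are in Appendix B. In part (ii), every indicator may read the latent variable and every feature, including its own. This is the form of GINA's missingness network when its first hidden layer has $w$ units. For a rank-$r$ decoder, such a network adds at most $C(r+w)\Lambda^2/D$ to the MCAR bound.

**Remark (separable self-masking).** Take $\pm1$ features and $\psi=\log\cosh$. Suppose that $\pi_d=e^{\gamma_dX_d}\pi_d^0$ satisfies A2, where the $\gamma_d$ are constants, $\pi^0$ follows a loopless graph, and $|f_d+\gamma_d|\le b$. Put $\tilde\epsilon_d=X_d-\tanh(f_d+\gamma_d)$. Then $|\tilde\epsilon_d|\le2$ and $\mathbb E[\pi_d\tilde\epsilon_d\mid X_{-d},Z,U]=0$. The proofs of Propositions 1 and 2(i) therefore apply with $\tilde\epsilon$ in place of $\epsilon$, with the loopless graph, and with target $F_{id}+\gamma_d$. Self-masking of this kind confounds only the output biases, as in case-control sampling [7].

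## 5 Related works

**Identification from graphs.** Mohan, Pearl and Tian [8] studied recoverability in missingness graphs. Nabi, Bhattacharya and Shpitser [9] characterized nonparametric identification of the full law at fixed $D$. In their theory, an unrestricted hidden cause of both $X_d$ and $R_d$ already prevents identification. We allow such a cause for every $d$, and rely instead on a simple decoder and many features. The no-self-censoring model [10, 11] also excludes this confounding. Self-masking can be identified under a completeness condition when the indicators have no latent cause [12]. This is consistent with our lower bounds, which use the dependence on $Z$. Morikawa, Kano and Sugasawa [13] study a different extension of ignorability, based on an exact normalization identity.

**Deep generative models.** Not-MIWAE [14] and GINA [1] fit the mechanism together with the decoder. Xie, Xue and Wang [15] assume no self-censoring given a latent variable that is independent of the data, and state that the full law is then identified. For a clique of size two, both models in Lemma 2 satisfy their Assumptions 2–4, while $\mathbb E X_1X_2$ equals $0$ in one and $\eta^2$ in the other. Their Corollary 3 therefore needs a further assumption. Cui and Xu [16] study identification of binary decoders with flexible priors as the number of features grows.

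**Matrix completion.** Masks that depend on the signal or on latent factors are treated in [17, 18, 19]. Dwivedi et al. [20] allow dependence on previously observed outcomes, which is an acyclic structure. The papers [17, 20] give entrywise guarantees, and [17] does not require positivity; we obtain neither. To our knowledge, rates for arbitrary cyclic dependence on unobserved values, and their characterization by cliques, are new.

**Origins of the techniques.** Lemma 1 uses the Hoeffding decomposition in the manner of the variance drop lemma [21]. Lemma 2 uses the parity strategy from hat guessing games [22]. The mechanism in Theorem 2(ii) is built from a linear index code [23]. Its graph is related to constructions of Ramsey graphs from inner products over finite fields [24]. Proposition 1 follows the standard analysis of nuclear norm penalization, and the MCAR terms of Theorem 1 are known [25, 26]. The Gaussian bound adapts the idea of matching observed densities away from the tails [27].

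## 6 Conclusion

For latent variable models with conditionally independent features and overlap, loops and cliques determine the worst-case cost of MNAR data for low-rank decoders. They also determine whether this cost vanishes for smooth decoders.

The results have limits. They concern errors averaged over features, and they do not give exact identification at fixed $D$. The lower bound for smooth decoders holds for a constructed graph, and the rate for each individual graph remains open. Finally, we analyze minimizers of a masked loss, and we prove nothing about variational training.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $E_j$ be the operator that integrates out $X_j$. These operators are commuting orthogonal projections on $L^2$. For a set $S$ of indices, put
$$Y^S=\prod_{j\in S}(I-E_j)\prod_{j\notin S}E_j\,Y .$$
Then $Y=\sum_SY^S$, and components with different $S$ lie in orthogonal subspaces.

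Let $K_S=\{d:Y_d^S\ne0\}$. If $d\notin S$, then $Y_d^S=0$, because $E_dY_d=0$. If $S$ contains some $j\ne d$ with no arrow $j\to d$, then $Y_d^S=0$, because $(I-E_j)Y_d=0$. Hence $K_S\subseteq S$, and each member of $K_S$ receives an arrow from every other member of $S$. In particular, $K_S$ is a clique. Orthogonality and the Cauchy–Schwarz inequality give
$$\mathbb E\Big(\sum_dY_d\Big)^2=\sum_S\mathbb E\Big(\sum_{d\in K_S}Y_d^S\Big)^2\le\sum_d\sum_S|K_S|\,\mathbb E(Y_d^S)^2 .$$
The first claim follows from $|K_S|\le\omega(\Gamma)$. The second follows from $|K_S|\le|S|$ and the identity $\sum_S|S|\,\mathbb E(Y^S)^2=\sum_j\mathbb E((I-E_j)Y)^2$. ∎

**Proof of Lemma 2.** Both mechanisms follow $\Gamma$ by inspection. Under $P_0$, put $S=W\prod_{j\in K}X_j$ for a clique and $S=W$ for loops. Then $S$ is a uniform sign independent of $X$, and $\pi_d=\bar\rho(1+\eta SX_d)$. Under $P_1$, put $S=W$. In both models, the pairs $(X_d,R_d)$ are independent given $S$, and
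$$\mathbb P(X_d=x,R_d=1\mid S)=\bar\rho\,(1+\eta Sx)/2,\qquad \mathbb P(R_d=0\mid S)=1-\bar\rho .$$
These probabilities determine the observed law. ∎

## Appendix B. Proofs of Propositions 1 and 2

We use two published results.

- **Matrix Chernoff bound** [28]. Let $A_i$ be independent positive semidefinite $D\times D$ matrices with $\|A_i\|\le t_0$ and $\|\sum_i\mathbb EA_i\|\le m_0$. Then $\mathbb P(\|\sum_iA_i\|>2m_0+t_0t)\le De^{-t}$ for $t>0$. (This is the Laplace transform bound at parameter $1/t_0$.)
- **Contraction with an offset** [29]. Let $\xi_j$ be independent uniform signs. If $|u_j(\theta)-u_j(\theta')|\le|v_j(\theta)-v_j(\theta')|$ for all $j,\theta,\theta'$, then for any function $a$,
$$\mathbb E\sup_\theta\Big\{a(\theta)+\sum_j\xi_ju_j(\theta)\Big\}\le\mathbb E\sup_\theta\Big\{a(\theta)+\sum_j\xi_jv_j(\theta)\Big\}.$$

### B.1 Proof of Proposition 1

Write $\nu=\nu_k$ and $\mu=16\rho\sqrt{nD\nu}$. The penalty parameter is then $3b\mu$. The risk never exceeds $4b^2$, so we may assume $\nu\le1$. This implies $\rho D\ge1$.

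**Step 1: the noise matrix.** On the event $|h|>|\pi\circ\epsilon|$, replace $(g,h)$ by $(0,\pi\circ\epsilon)$. This preserves Definition 4.1, so we may assume $|h|\le\rho|\epsilon|$. For one record, put
$$y=R\circ\epsilon-h=(R-\pi)\circ\epsilon+g .$$
The coordinates of $(R-\pi)\circ\epsilon$ are orthogonal in $L^2$: for $j<d$, integrate out $U_d$ first. Each has second moment at most $4\rho$. Therefore
$$\mathbb E[yy^\top]\preceq8(\rho+k\rho^2)I .$$

Next, $|y|^2\le2S_1+2S_2$, where $S_1=\sum_d\mathbf 1\{U_d\le\rho\}\epsilon_d^2$ and $S_2=\rho\sum_d\epsilon_d^2$. Conditional independence and A1 give $\mathbb Ee^{S_1/4}\le(1-\rho+\rho e)^D\le e^{2\rho D}$. With Jensen's inequality they also give $\mathbb Ee^{S_2/4}\le e^{\rho D}$. By Cauchy–Schwarz, $\mathbb Ee^{|y|^2/16}\le e^{2\rho D}$. Hence
$$\mathbb P(|y|^2>80\rho D\ell)\le e^{-3\ell}.$$

Let $Y$ and $Y^\circ$ be the matrices with rows $y_i$ and $h_i$. Apply the Chernoff bound to $y_iy_i^\top\mathbf 1\{|y_i|^2\le80\rho D\ell\}$, with $t=3\ell$. Outside an event of probability $(n+D)e^{-3\ell}\le(nD)^{-2}$,
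$$\|Y\|^2\le16n(\rho+k\rho^2)+240\rho D\ell^2\le\mu^2. \tag{1}$$

**Step 2: curvature.** Put $B_{id}=\mathbf 1\{U_{id}\le\alpha\rho\}$. These variables are independent, and $B_{id}\le R_{id}$. Define
$$\Xi=\sup_{\Delta\in[-2b,2b]^{n\times D}}\Big\{\sum_{i,d}(\alpha\rho-B_{id})\Delta_{id}^2-8b\mu\|\Delta\|_*\Big\}\ \ge0 .$$
Let $\xi$ be a matrix of independent uniform signs. The map $t\mapsto t^2$ is $4b$-Lipschitz on $[-2b,2b]$, so symmetrization and contraction give
$$\mathbb E\Xi\le2\,\mathbb E\sup_\Delta\Big\{\sum_{i,d}\xi_{id}B_{id}\Delta_{id}^2-4b\mu\|\Delta\|_*\Big\}\le8b\,\mathbb E\sup_\Delta\{\langle\xi\circ B,\Delta\rangle-\mu\|\Delta\|_*\}.$$
The rows of $\xi\circ B$ obey the two moment bounds of Step 1. Thus $\|\xi\circ B\|\le\mu$ outside an event of probability $(nD)^{-2}$. The last supremum is zero when this bound holds, and it is always at most $2bnD$. Hence $\mathbb E\Xi\le16b^2/(nD)$.

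Write $\|\Delta\|_R^2=\sum_{i,d}R_{id}\Delta_{id}^2$. For all $\Delta\in[-2b,2b]^{n\times D}$,
$$\|\Delta\|_R^2\ge\alpha\rho\|\Delta\|_F^2-8b\mu\|\Delta\|_*-\Xi. \tag{2}$$

**Step 3: the basic inequality.** Let $c_0=\min_{[-b,b]}\psi''$, and note that $0<c_0\le\psi''\le1$ on this interval. For $M\in\mathcal Q$, Taylor's theorem gives
$$\frac{c_0}2\|M-F\|_R^2\le\mathcal L(M)-\mathcal L(F)+\langle Y+Y^\circ,M-F\rangle\le\frac12\|M-F\|_R^2 .$$
For the convex estimator, let $\lambda=3b\mu$, and let $G$ be a minimizer in the definition of $\tau_r$, chosen as a function of $F$. For $\hat F_r$, let $\lambda=0$ and $G=F$. In either case call the estimator $\hat F$ and put $\Delta=\hat F-G$. Compare the objective at $\hat F$ and at $G$, and use $\|\Delta\|_R^2\le2\|\hat F-F\|_R^2+2\|G-F\|_R^2$. This gives
$$\frac{c_0}4\|\Delta\|_R^2\le\|G-F\|_R^2+\langle Y+Y^\circ,\Delta\rangle+\lambda(\|G\|_*-\|\hat F\|_*).$$
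On the event (1), inequality (2) now yields
$$\frac{c_0\alpha\rho}4\|\Delta\|_F^2\le\|G-F\|_R^2+\Xi+\|Y^\circ\|_F\|\Delta\|_F+\Big[3b\mu\|\Delta\|_*+\lambda(\|G\|_*-\|\hat F\|_*)\Big].$$

The bracket is at most $6b\mu\sqrt{2r}\,\|\Delta\|_F$. For $\hat F_r$, this holds because $\operatorname{rank}\Delta\le2r$. For the convex estimator, let $\Delta_2$ be obtained by projecting $\Delta$ off both the column space and the row space of $G$, and put $\Delta_1=\Delta-\Delta_2$. Then $\operatorname{rank}\Delta_1\le2r$, $\|\Delta_1\|_F\le\|\Delta\|_F$, and
$$\|\hat F\|_*\ge\|G\|_*+\|\Delta_2\|_*-\|\Delta_1\|_* .$$
So the bracket is at most $6b\mu\|\Delta_1\|_*$, as required.

Solving the quadratic inequality gives, on the event (1),
$$\|\Delta\|_F^2\le C\rho^{-1}\big(\|G-F\|_R^2+\Xi\big)+C\rho^{-2}\big(\|Y^\circ\|_F^2+r\mu^2\big).$$
Since $R_{id}\le\mathbf 1\{U_{id}\le\rho\}$, we have $\mathbb E\|G-F\|_R^2\le\rho nD\tau_r$. Also $\mathbb E\|Y^\circ\|_F^2\le4\beta\rho^2nD$ and $\mu^2=256\rho^2nD\nu$. The term $\Xi$ and the failure of (1) each contribute at most $C\nu$ to the risk. Finally, $\|\hat F-F\|_F^2\le2\|\Delta\|_F^2+2\|G-F\|_F^2$, which proves both claims. ∎

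### B.2 Proof of Proposition 2

(i) Let $h$ be the restriction of $\pi\circ\epsilon$ to $A$, and let $g$ be the remainder. Then $\mathbb E|h|^2\le4\rho^2|A|$. Fix $v\in\mathbb R^D$ and condition on $(Z,U,X_A)$. The remaining features are independent. For $d\notin A$, the probability $\pi_d$ does not depend on $X_d$, so $Y_d=v_d\pi_d\epsilon_d$ satisfies $E_dY_d=0$. Lemma 1, applied to $\Gamma-A$, gives
$$\mathbb E\langle v,g\rangle^2\le4\omega(\Gamma-A)\rho^2|v|^2 .$$

For the second claim, delete $L$, and then delete a largest remaining clique $r$ times. Let $A$ be the deleted set, so that $|A|\le\kappa_r$. The deleted cliques are disjoint, and each has size at least $\omega(\Gamma-A)$. Hence $\omega(\Gamma-A)\le\kappa_r/r$.

(ii) Condition on $Z$. Put $h_d=E_d(\pi_d\epsilon_d)$ and $g_d=(I-E_d)(\pi_d\epsilon_d)$. Let $P$ be the orthogonal projection onto the row space of $V$, and let $e_d$ be the $d$th coordinate vector. Since $\pi_d$ depends on $x$ only through $Px$, we have $|\partial_d\pi_d|\le\rho\Lambda|Pe_d|$. Gaussian integration by parts gives $|h_d|\le\rho\Lambda|Pe_d|$. Thus $|h|^2\le\rho^2\Lambda^2w$.

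The projections $E_j$ commute, so $\mathbb E((I-E_j)g_d)^2\le\mathbb E((I-E_j)(\pi_d\epsilon_d))^2$. For $j=d$ this is at most $\rho^2$. For $j\ne d$, the Gaussian Poincaré inequality bounds it by $\mathbb E[\epsilon_d^2(\partial_j\pi_d)^2]$. The sum over $j$ is therefore at most $\rho^2(1+\Lambda^2)$. The second bound of Lemma 1, on the complete graph and with $Y_d=v_dg_d$, gives $\mathbb E\langle v,g\rangle^2\le\rho^2(1+\Lambda^2)|v|^2$. ∎

## Appendix C. Proof of Theorem 1

A $\pm1$ feature with mean $\pm a$, where $0\le a\le1/2$, has decoder output $\pm(\psi')^{-1}(a)$. For both choices of $\psi$, we have $a\le(\psi')^{-1}(a)\le2a\le b$. In all constructions below, features that are not mentioned are independent of everything else, have $f_d=0$, and have $\pi_d=\bar\rho$.

**Upper bound in (i).** Apply Proposition 1 with $(k,\beta)=(\kappa_r/r,\kappa_r/D)$, as Proposition 2(i) allows, and with $\tau_r=0$.

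**Upper bound in (ii).** Suppose that one estimator has risk at most $\varepsilon$ under two observationally equivalent models. For each record, draw the observed data from their common law. Then draw the decoder output of each model from its conditional law given these data. The estimator takes the same value for both models, so $\mathbb E\|F-F'\|_F^2\le4nD\varepsilon$. Each row is a coupling of the two laws of $f(Z)$. Hence
$$W_2^2\le4D\varepsilon. \tag{3}$$
Apply this to $\hat F_r$ and let $n\to\infty$.

**Lower bounds involving the graph.** Subsets of cliques are cliques, so the cliques attaining $\kappa_r$ can be taken disjoint. Either $L$ or the union of these cliques has at least $\kappa_r/2$ elements. This gives at most $r$ disjoint *blocks*, each a clique or a set of loops, that cover at least $\kappa_r/2$ features.

Use independent copies of Lemma 2 on the blocks. We obtain observationally equivalent models $P_0,P_1\in\mathcal P_r(\Gamma)$. Under $P_0$ we have $f(Z)=0$. Under $P_1$ we always have $|f(Z)|^2\ge\eta^2\kappa_r/2$. This proves the lower bound in (ii).

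For any estimator, $t=\|\hat F\|_F$ has the same law under both models. Put $t_1^2=n\eta^2\kappa_r/2$. The sum of the two expected squared errors is at least $\mathbb E[t^2+(t_1-t)_+^2]\ge t_1^2/2$. So one of the two risks is at least $\eta^2\kappa_r/(8D)$.

**Lower bounds involving $\rho$.** Take $\pi_d=\bar\rho$, which follows every graph. Suppose that a uniform sign sets the means of at most $t$ binary entries to $\pm a$, where $a^2=\min\{1,1/(\rho t)\}/12$. The Kullback–Leibler divergence between the two observed laws is at most
$$t\rho a\log\frac{1+a}{1-a}\le3t\rho a^2\le\frac14 .$$
By Pinsker's inequality, every guess of the sign fails with probability at least $1/4$. Each affected entry of $F$ then has Bayes risk at least $a^2/4$. We use this twice.

First, form $r$ groups of $\lfloor D/r\rfloor$ features, which cover at least $D/2$ features. Let $Z$ consist of one uniform sign per group. Taking $t=D/r$ gives the bound $c\min\{1,r/(\rho D)\}$.

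Second, let $Z$ be uniform on $\{1,\dots,r\}$, and let $\mathbb E[X_d\mid Z]=a\sigma_{Z,d}$. Put independent uniform priors on the signs $\sigma_{z,d}$. Reveal all the $Z_i$ to the estimator. The class of record $i$ has expected size at most $1+n/r\le2n/r$, so its size is at most $4n/r$ with probability at least $1/2$. Taking $t=4n/r$ gives the bound $c\min\{1,r/(\rho n)\}$.

The largest of the three lower bounds proves (i). All three use $\pm1$ features.

**Gaussian noise.** Use the same blocks, independently. On a block $K$, the latent variable consists of independent uniform signs $S_0,W$ and independent variables $V_d$ uniform on $[-1,1]$. Put
$$t=1+2\sqrt{\log2D},\qquad a=\frac\eta{2t},\qquad \zeta_y(x)=\frac{e^{-2yax}-1}{2\eta}\mathbf 1\{|x|\le t\}\quad(y=\pm1).$$
Then $|\zeta_y|\le1$. Let $X_d\sim\mathcal N(aS_0,1)$ and $\sigma_d=\operatorname{sign}(\zeta_{S_0}(X_d)-V_d)$. Define $\pi_d$ as in the model $P_0$ of Lemma 2, with $\sigma_j$ in place of $X_j$. As before, $\pi_d=\bar\rho(1+\eta S\sigma_d)$ for a uniform sign $S$ independent of $(S_0,X,V)$.

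Condition on $S=1$ and $S_0=y$, and let $\phi$ be the standard normal density. The pairs $(X_d,R_d)$ are independent. For $|x|\le t$, the density of observing the value $x$ is
$$\bar\rho\,\phi(x-ya)\{1+\eta\zeta_y(x)\}=\bar\rho\,\{\phi(x-a)+\phi(x+a)\}/2 .$$
By the symmetry of $[-t,t]$, we have $\mathbb E\zeta_y(X_d)=0$, so each entry is missing with probability $1-\bar\rho$. Neither expression depends on $y$.

Consider the event that $S=1$ and all observed entries of the block lie in $[-t,t]$. For either $y$, its probability is at least $\frac12(1-2De^{-(t-1)^2/2})\ge1/4$. The observed laws for $y=1$ and $y=-1$ therefore share mass at least $1/4$, and every guess of $S_0$ fails with probability at least $1/8$. Other blocks and records are independent of this block. Thus the risk is at least $a^2\kappa_r/(16D)$, which proves (iii). ∎

## Appendix D. Proof of Theorem 2

### D.1 Upper bound

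We may assume $\nu_k\le1$. Divide $[0,1]^H$ into $M^H$ equal cubes. On each cube, replace $f_d$ by its Taylor polynomial of degree $\lceil s\rceil-1$. The resulting matrix has rank at most $CM^H$, and its entries are within some $\delta\le CM^{-s}$ of those of $F$. Multiplying it by $b/(b+\delta)$ puts it in $\mathcal Q$, with entrywise error at most $2\delta$.

By Proposition 2(i) with $A=L$, the mechanism is $(k,|L|/D)$-diffuse. Proposition 1 then bounds the risk by $C(M^H\nu_k+M^{-2s}+|L|/D)$. Take $M=\lceil\nu_k^{-1/(2s+H)}\rceil$. ∎

### D.2 A graph with small cliques

**Lemma 3.** *For every $m\ge1$ there are vectors $v_u\in\mathbb F_2^m$, indexed by the nonzero $u\in\mathbb F_2^m$, such that $\langle u,v_u\rangle=1$ and the following holds. Every set $K$ with $\langle u',v_u\rangle=1$ for all $u,u'\in K$ has at most $m^2+1$ elements.*

**Proof.** Choose the $v_u$ independently and uniformly subject to $\langle u,v_u\rangle=1$. Let $A$ be an affine subspace of dimension $j$ that does not contain $0$. Call $u\in A$ *good* if $\langle\cdot,v_u\rangle$ equals one on all of $A$. This means that $v_u$ annihilates the direction space of $A$. That space has dimension $j$ and does not contain $u$, so $u$ is good with probability $2^{-j}$. Hence $A$ has at least $t$ good points with probability at most
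$$\binom{2^j}t2^{-jt}\le\frac1{t!}.$$

Each such $A$ is the affine hull of at most $m$ points, so there are at most $2^{m^2}$ of them. For $t=m^2+2$ we have $t!>2^{m^2}$. Thus some choice of the $v_u$ leaves every $A$ with at most $m^2+1$ good points.

Now let $K$ be nonempty and as in the statement. For $u\in K$, the function $\langle\cdot,v_u\rangle$ equals one on the affine hull of $K$. So this hull avoids $0$, and all points of $K$ are good in it. ∎

### D.3 Lower bound

**The graph.** The hypothesis implies $D\ge256$. Choose $Q=2^m$ with
$$2D\log_2^2D/k\le Q<4D\log_2^2D/k .$$
Then $128\le Q\le D$. Give each nonzero $u\in\mathbb F_2^m$ as a label to exactly $q=\lfloor D/Q\rfloor$ features, and let $u_d$ be the label of feature $d$. The remaining features are isolated and play no role.

For labelled features $j\ne d$, draw $j\to d$ when $\langle u_d,v_{u_j}\rangle=1$. The labels in a clique form a set as in Lemma 3. Hence $\omega(\Gamma)\le(m^2+1)q\le k$, and $\Gamma$ has no loops.

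Put $\chi_d(y)=(-1)^{\langle u_d,y\rangle}$ for $y\in\mathbb F_2^m$. If $y\ne y'$, then $\chi_d(y)\ne\chi_d(y')$ for exactly $qQ/2\ge D/4$ features.

**The decoder.** Put
$$N=\max\{2,\lfloor Q^{H/(2s+H)}/2\rfloor\},\qquad J=\lfloor Q/N\rfloor,\qquad a=c_1\min\{N^{-s/H},(J\log D)^{-1/2}\},$$
where $c_1\le1/2$ is a small constant. Note that $2\le N\le Q/2$. Fix a set $\mathcal B\subset\mathbb F_2^m$ of size $N$, and let $S_0$ be uniform on $\mathcal B$. Given $S_0$, let the labelled features be independent signs with means $a\chi_d(S_0)$.

Represent the elements of $\mathcal B$ by points of $[0,1]^H$ at mutual distance at least $cN^{-1/H}$, and let $T$ be the point representing $S_0$. Interpolate the required decoder values by smooth bumps with disjoint supports around these points. Their heights are at most $2a\le2c_1N^{-s/H}$. So each $f_d$ lies in the unit Hölder ball if $c_1$ is small enough.

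**The mechanism.** Let $W_1,\dots,W_J$ be independent and uniform on $\mathbb F_2^m$, independent of $(S_0,X)$. Set $Z=(T,W_1,\dots,W_J)$. With the sum running over labelled features, define
$$S_l=W_l+\sum_{j:X_j=-1}v_{u_j}\qquad(1\le l\le J).$$
These vectors are independent and uniform, and they are independent of $(S_0,X)$. Since $\langle u_d,v_{u_d}\rangle=1$,
$$\chi_d(S_l)X_d=\chi_d(W_l)\prod_{j\to d}X_j. \tag{4}$$
Let $\pi_d$ be the number $\bar\rho\prod_{l=1}^J(1+a\chi_d(S_l)X_d)$, clipped to $[\alpha\rho,\rho]$. By (4), this mechanism follows $\Gamma$, and it satisfies A2.

Given $S=(S_0,\dots,S_J)$, the pairs $(X_d,R_d)$ are independent. If clipping is inactive for both values of $X_d$, then
$$\mathbb P(X_d=x,R_d=1\mid S)=\frac{\bar\rho}2\prod_{l=0}^J\big(1+a\chi_d(S_l)x\big). \tag{5}$$
This expression is symmetric in $S_0,\dots,S_J$, and so is the remaining probability that $R_d=0$.

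**Two events.** Let $\mathcal E_1$ be the event that
$$\Big|\sum_{l=0}^J\chi_d(S_l)\Big|\le1+3\sqrt{J\log D}\quad\text{for every labelled }d .$$
It is symmetric in $S_0,\dots,S_J$. By Hoeffding's inequality, it fails with probability at most $2D^{-7/2}<0.01$. We have $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$. So on $\mathcal E_1$, for $x=\pm1$,
$$\Big|\sum_{l=1}^J\log(1+a\chi_d(S_l)x)\Big|\le a\big(2+3\sqrt{J\log D}\big)+Ja^2\le6c_1 .$$
Choose $c_1$ so that $6c_1\le\log(1+\eta)$. Then clipping is inactive on $\mathcal E_1$, and (5) holds there.

Let $\mathcal E_2$ be the event that exactly one $l\ge1$ has $S_l\in\mathcal B$, and that this $S_l$ differs from $S_0$. With $p=N/Q\le1/2$, we have $1/2\le Jp\le1$, and
$$\mathbb P(\mathcal E_2)=Jp(1-p)^{J-1}(1-1/N)\ge\frac1{4e}.$$
Thus $\mathcal E=\mathcal E_1\cap\mathcal E_2$ has probability at least $0.08$.

**Exchanging the codes.** On $\mathcal E$, exchange $S_0$ with the unique other $S_l$ that lies in $\mathcal B$. This map is an involution of $\mathcal E$. It preserves probability, because $S$ is uniform on $\mathcal B\times(\mathbb F_2^m)^J$. By (5), it preserves the conditional law of the observed record.

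The exchange replaces the decoder output $f$ by a vector $f'$ with $|f-f'|^2\ge(2a)^2D/4=a^2D$. For any estimate $\hat f$,
$$|\hat f-f|^2+|\hat f-f'|^2\ge a^2D/2 .$$
The other records are independent of this one. Averaging over the exchanged pairs therefore gives
$$\operatorname{risk}(\hat F)\ge\mathbb P(\mathcal E)\,a^2/4\ge a^2/50 .$$
By the choices of $N$, $J$ and $Q$,
$$a^2\ge\frac{c\,Q^{-2s/(2s+H)}}{\log D}\ge\frac c{\log^3D}\Big(\frac kD\Big)^{2s/(2s+H)}.\qquad∎$$

## Appendix E. Proof of Corollary 1

Assume (a), and take $n=D$ and $k=\omega(\Gamma_D)$. Then $\nu_k\to0$ and $|L|/D\to0$. For the rank class, (d) follows from Proposition 1 and Proposition 2(i) with $A=L$. For the smooth class, it follows from Theorem 2(i). Clearly (d) implies (c).

Assume (c). By (3), the decoder outputs $f,f'$ of two observationally equivalent models can be coupled with $\mathbb E|f-f'|^2=o(D)$, uniformly over such pairs. Given $(f,f')$, draw new binary features with the monotone coupling in each coordinate, independently across coordinates. Then
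$$\mathbb E\big[|X_d-X_d'|\ \big|\ f,f'\big]=|\psi'(f_d)-\psi'(f_d')|\le|f_d-f_d'| .$$
The Cauchy–Schwarz inequality gives (b).

Finally, suppose that (a) fails. Along a subsequence, there is a clique or a set of loops $K$ with $|K|\ge\gamma D$, for some $\gamma>0$. The models $P_0$ and $P_1$ of Lemma 2 have rank at most one. They also belong to the smooth class: take $T_1=(1+W)/2$, and under $P_1$ let $f_d=(\psi')^{-1}(\eta)(2T_1-1)$ for $d\in K$.

The function $x\mapsto D^{-1}|\sum_{d\in K}x_d|$ is 1-Lipschitz for the distance that defines $\bar W$. Its mean is at most $D^{-1/2}$ under $P_0$ and at least $\eta\gamma$ under $P_1$. Hence $\bar W\ge\eta\gamma-D^{-1/2}$ for this observationally equivalent pair, and (b) fails. ∎
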